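\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\G}{\mathbf{G}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}_c}
\newcommand{\Rs}{\mathcal{R}_s}

\begin{document}
\title{Polar Group Codes Achieve the Optimal Rates of Homomorphic Coding over All Finite Abelian Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
It is shown that, for every finite Abelian group $\G$, polar codes over prime alphabets can be assembled into subgroups of $\G^N$ that come within $\epsilon$ of the capacity of group codes on any $\G$-symmetric discrete memoryless channel. The block length $N$ is polynomial in $1/\epsilon$, and decoding takes $O(N\log N)$ operations. For arbitrary discrete memoryless channels and sources, the construction reaches the best rates of group codes with a uniform dither. It also gives nested group codes and optimal compression by homomorphisms. The degree of the polynomial depends only on the primes dividing $|\G|$. The constant factors depend on the source or channel.
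\end{abstract}

\section{Introduction}
Polar codes were introduced for binary channels in \cite{arikan} and for lossy source coding in \cite{korada}. Over a general Abelian group $\G$, the $(u,u+v)$ kernel polarizes to several levels, which are indexed by subgroups \cite{multilevel,park}. Sahebi and Pradhan \cite{nested} nest two such codes to reach the Shannon capacity and the Shannon rate-distortion function; see also \cite{honda}. These codes are in general not closed under addition. Their information symbols range over transversals of subgroups, and already $\{0,2\}\le\Z_4$ has no transversal that is a subgroup. The codes of \cite{gv}, whose length is polynomial in the inverse gap to capacity, also give up linearity on composite alphabets.

Closure under addition is a main reason for coding over a group. It lets separate encoders compress a sum \cite{km,kp}, and it makes codes on signal sets such as PSK geometrically uniform \cite{loeliger}. It can cost rate \cite{ahlswede}. Como and Fagnani \cite{como} determined the capacity of Abelian group codes on symmetric channels, and achievable rates for general sources and channels are given in \cite{kp,groupcodes}. These results use random ensembles with no efficient decoder. Concatenation \cite{forney} leaves a cost exponential in the inverse gap to the optimal rate. Construction D applied to polar codes \cite{lattices} does give subgroups of $\Z_{2^r}^N$, but it requires the codes at successive levels to be nested.

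In this paper, we reach the optimal rates of homomorphic coding with polynomial block length and quasi-linear complexity, for every finite Abelian group. In particular, we achieve the capacity found in \cite{como} on symmetric channels with finite output alphabets. For general discrete channels and sources, we achieve the optimum over uniformly dithered group codes, a class that contains the ensemble of \cite{groupcodes}. To our knowledge, no construction with these guarantees was known for general $\G$.

We use multistage decoding \cite{imai}, the randomized encoder of \cite{korada}, random homomorphisms as in \cite{como,kp,groupcodes}, and the idea of chaining polar blocks \cite{hassani,sasoglu}. Two ingredients are new. The first is a chaining rule under which every digit of a parity check over $\Z_{p^s}$ serves a different polar coordinate, in spite of the carries. The second is an inner code whose length does not depend on the gap. It brings any source into the form that the chaining rule needs, with no loss of rate.

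\section{Preliminaries}
\subsubsection{Sources, Channels and Group Codes}
Throughout, $\G$ is an Abelian group of order $q\ge2$, and all alphabets are finite. A \emph{source over $\G$} is a pair $(X,Y)$ with $X\in\G$, and $(X^N,Y^N)$ denotes $N$ independent copies unless stated otherwise. A channel $(\G,\mathcal{Y},W)$ is \emph{$\G$-symmetric} if $\G$ acts on $\mathcal{Y}$ so that $W(a\cdot y|a+x)=W(y|x)$ for all $a,x,y$.

A \emph{group code} is a subgroup $\mathbb{C}\le\G^N$, and its rate is $\frac1N\log|\mathbb{C}|$. A \emph{shifted} group code is a fixed coset of $\mathbb{C}$. A \emph{dithered} group code uses a uniformly random coset, which is known to both terminals and independent of the data. Its performance is averaged over the coset.

\subsubsection{Types and Digits}
Let $\mathcal{Q}$ be the set of pairs $(p,s)$ such that $p$ is prime, $s\ge1$ and $p^s$ divides the exponent of $\G$. Let $r$ be the largest such $s$. Every group $A$ below comes with a fixed decomposition into factors $\Z_{p^s}$, $(p,s)\in\mathcal{Q}$. All quotients of $\G^N$ have such a decomposition. The \emph{type} $\kappa(A)\in\Z^{\mathcal{Q}}$ counts the factors of each order.

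An element of $\Z_{p^s}$ has base-$p$ digits at positions $t=0,\dots,s-1$, with position $0$ the least significant. The digit at position $t$ has \emph{class} $(p,s,t)$. The set $\Pi$ of all classes is partially ordered by
\begin{align*}
(p,s,t)\preceq(p,s',t')\iff t\le t'\ \text{ and }\ s-t\ge s'-t'.
\end{align*}
Classes with different primes are incomparable. For a down-set $D$ of $\Pi$, let $[a]_D$ be the list of digits of $a\in A$ whose classes lie in $D$. These digits form an initial segment in each factor. Hence $A_D=\{a:[a]_D=0\}$ is a subgroup, and $[a]_D$ identifies the coset $a+A_D$.

\subsubsection{Two Rate Regions}
For $k\in\mathbb{R}_{\ge0}^{\mathcal{Q}}$, let $g_k(p,s,t)=k_{p,s}\log p$. Functions on $\Pi$ are extended to subsets by summation, so $g_{\kappa(A)}(\Pi)=\log|A|$. For a source over $\G$, define
\begin{align*}
\Rc(X|Y)&=\{k:\ g_k(\Pi\setminus D)\ge H(X|Y,[X]_D)\text{ for all down-sets }D\},\\
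\Rs(X|Y)&=\{k:\ g_k(D)\le H([X]_D|Y)\text{ for all down-sets }D\}.
\end{align*}
Let $H_c(X|Y)$ be the minimum of $g_k(\Pi)$ over $\Rc(X|Y)$, and let $H_s(X|Y)$ be its maximum over $\Rs(X|Y)$. For $\G=\Z_{p^r}$,
\begin{align}\label{eqn:cyclic}
H_c(X|Y)=\max_{0\le i<r}\frac{r}{r-i}H(X|Y,X\bmod p^i),\qquad
H_s(X|Y)=\min_{1\le i\le r}\frac{r}{i}H(X\bmod p^i|Y).
\end{align}
Indeed, vectors $k$ supported on $(p,r)$ attain these values. No vector does better, because the down-set $D=\{t<i\}$ satisfies $g_k(D)\ge\frac ir g_k(\Pi)$.

\subsubsection{Notation}
Logarithms are natural, and $h_b$ is the binary entropy function. Implied constants may depend on $\G$, on the sources or channel, and on the target types. They never depend on $\epsilon$ or on the block length. As is usual for polar codes, complexity counts arithmetic operations for a given code.

\section{The Homomorphic Coding Problem}
The coding theorems of Sections \ref{sec:source} and \ref{sec:channel} rest on the following result.

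\begin{theorem}\label{thm:main}
Let $\mathcal{F}_c$ and $\mathcal{F}_s$ be nonempty finite families of sources over $\G$. Suppose that $k\in\Rc(X|Y)$ for every source in $\mathcal{F}_c$, and that $k'\in\Rs(X|Y)$ for every source in $\mathcal{F}_s$. There is a constant $\mu$, depending only on the primes dividing $q$, with the following property. For every $\epsilon\in(0,\frac12)$ there are a length $N=\Theta(\epsilon^{-\mu-4})$ and homomorphisms $\phi:\G^N\to J$ and $\phi':\G^N\to J'$ such that:
\begin{enumerate}
\item The vectors $\kappa(J)/N$ and $\kappa(J')/N$ are within $\epsilon$ of $k$ and $k'$ in every coordinate. If $k'\le k$, then $\phi=(\phi',\phi'')$ for some homomorphism $\phi''$, so that $\ker\phi\le\ker\phi'$.
\item For each source in $\mathcal{F}_c$, a decoder recovers $X^N$ from $\phi(X^N)$ and $Y^N$ with error probability at most $\epsilon$.
\item For each source in $\mathcal{F}_s$, a randomized sampler maps $Y^N$ and an independent uniform $S\in J'$ to a word $\hat X^N$. The law of $(\hat X^N,Y^N,S)$ is within total variation distance $\epsilon$ of the law of $(X^N,Y^N,\phi'(X^N))$.
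\item The map $\phi'$ is onto, and each of its fibers has a bijective indexing by strings of digits.
\end{enumerate}
The two maps, the decoders, the samplers, the indexing and its inverse each take $O(N\log N)$ operations.
\end{theorem}

Lemma \ref{lem:converse} below shows that neither region can be enlarged, whatever the complexity. If only a decoder is needed, we take $k'=0$. If only a sampler is needed, we let $\mathcal{F}_c$ consist of a constant source.

\subsection{Definitions and Lemmas}
\begin{lemma}\label{lem:hom}
Every homomorphism $\phi:A\to B$ maps $A_D$ into $B_D$, so $[\phi(a)]_D$ is a function of $[a]_D$. If $(p,s,t)\preceq(p,s',t')$, then multiplication by $p^{t'-t}$ is a homomorphism $\Z_{p^s}\to\Z_{p^{s'}}$.
\end{lemma}
\begin{IEEEproof}
The group $A_D$ is generated by the elements $p^t$ of its factors $\Z_{p^s}$ with $(p,s,t)\notin D$. The image of such an element is divisible by $p^t$ and is killed by $p^{s-t}$. In each factor of $B$, its lowest nonzero digit, if there is one, therefore has class at least $(p,s,t)$. That class is outside $D$. The second claim holds because $s+t'-t\ge s'$.
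\end{IEEEproof}

\begin{lemma}\label{lem:converse}
Let $\phi:\G^N\to J$ be a homomorphism, let $D$ be a down-set, and let $0\le\epsilon\le\frac12$.

(a) If $X^N$ can be recovered from $\phi(X^N)$ and $Y^N$ with error probability at most $\epsilon$, then
\begin{align*}
g_{\kappa(J)}(\Pi\setminus D)\ge NH(X|Y,[X]_D)-\epsilon N\log q-h_b(\epsilon).
\end{align*}

(b) Let $(X^N,Y^N)$ have any joint law. Suppose that $(\phi(X^N),Y^N)$ is within total variation distance $\epsilon$ of $(S,Y^N)$, where $S$ is uniform on $J$ and independent of $Y^N$. Then
\begin{align*}
(1-\epsilon)g_{\kappa(J)}(D)\le\sum_{a=1}^N H([X_a]_D|Y_a)+h_b(\epsilon).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Given $[X^N]_D$, the value $\phi(X^N)$ lies in a known coset of $J_D$, and $\log|J_D|=g_{\kappa(J)}(\Pi\setminus D)$. Fano's inequality gives (a). For (b), couple $S$ with $\phi(X^N)$ given $Y^N$ so that they differ with probability at most $\epsilon$. Fano's inequality gives $H([\phi(X^N)]_D|Y^N)\ge(1-\epsilon)g_{\kappa(J)}(D)-h_b(\epsilon)$. By Lemma \ref{lem:hom}, the left side is at most $H([X^N]_D|Y^N)$.
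\end{IEEEproof}

The next lemma is an entropy form of the random coding arguments in \cite{como,kp,groupcodes}. For a given source, write $F(D)=H([X]_D|Y)$.

\begin{lemma}\label{lem:random}
Suppose that $\kappa(J_\ell)/\ell\to k$, and let $\varphi$ be a uniformly random homomorphism $\G^\ell\to J_\ell$. For down-sets $B\subseteq D$,
\begin{align*}
\frac1\ell H\big([\varphi(X^\ell)]_D\,\big|\,Y^\ell,[X^\ell]_B\big)\longrightarrow\min_{B\subseteq D'\subseteq D}\{F(D')-F(B)+g_k(D\setminus D')\}
\end{align*}
in probability. The entropy is computed with $\varphi$ fixed, and $D'$ ranges over down-sets.
\end{lemma}
\begin{IEEEproof}
For every $\varphi$ and $D'$, Lemma \ref{lem:hom} bounds the entropy by $\ell(F(D')-F(B))+g_{\kappa(J_\ell)}(D\setminus D')$. It therefore suffices to prove the matching lower bound in expectation.

For $z\in\G^\ell$, let $D(z)$ be the largest down-set with $[z]_{D(z)}=0$. Every class outside $D(z)$ lies above the class of the lowest nonzero digit of some component of $z$. By the two parts of Lemma \ref{lem:hom}, the homomorphism $\varphi\mapsto\varphi(z)$ has image $(J_\ell)_{D(z)}$. Thus $[\varphi(z)]_D=0$ with probability $\exp\{-g_{\kappa(J_\ell)}(D\setminus D(z))\}$.

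Fix $(x,y)$. Sort the words $x'$ with $[x']_B=[x]_B$ according to $D'=D\cap D(x-x')$. This gives
\begin{align*}
\E_\varphi P\big([\varphi(X^\ell)]_D=[\varphi(x)]_D\,\big|\,y,[x]_B\big)
\le\sum_{B\subseteq D'\subseteq D}P\big([x]_{D'}\,\big|\,y,[x]_B\big)\,e^{-g_{\kappa(J_\ell)}(D\setminus D')}.
\end{align*}
Apply $-\frac1\ell\log$, use Jensen's inequality in $\varphi$, and average over $(x,y)$. The sum has a bounded number of terms, and $-\frac1\ell\log P([X^\ell]_{D'}|Y^\ell,[X^\ell]_B)$ converges in $L^1$ to $F(D')-F(B)$. The lower bound follows.
\end{IEEEproof}

Polar codes enter only through the next lemma. It is of a standard kind, and we derive the two-sided form that we need from \cite{gv}.

\begin{lemma}\label{lem:polar}
For each prime $p$ there are $\mu\ge2$ and $n\times n$ integer matrices $M_n$, $n\ge1$, invertible modulo $p$, with the following property. Let $(V,T)$ be a source over $\Z_p$, and let $\xi^n=M_nV^n$. All but $O(n^{1-1/\mu})$ indices $a$ are either \emph{low} or \emph{high}, meaning respectively that
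\begin{align*}
H(\xi_a|\xi^{a-1},T^n)\le n^{-8}\qquad\text{or}\qquad H(\xi_a|\xi^{a-1},T^n)\ge\log p-n^{-8}.
\end{align*}
Multiplication by $M_n$ or its inverse over $\Z_{p^s}$ takes $O(n\log n)$ operations. So does the successive computation of the conditional laws of the $\xi_a$.
\end{lemma}
\begin{IEEEproof}
First take Ar\i kan's matrix of size $2^m$. Let $H$ be the conditional entropy divided by $\log p$, let $Z$ be the largest Bhattacharyya parameter, and let $P_e$ be the optimal error probability. By \cite[Theorem 1 and Lemmas 5--7]{gv}, for some $\alpha=\alpha(p)\in(0,\frac12]$,
\begin{align*}
&H^--H=H-H^+\ge\alpha H(1-H),\qquad Z^+\le Z^2,\qquad Z^-\le p^3Z,\\
&P_e\le(p-1)Z,\qquad Z^2\le(p-1)^2H.
\end{align*}
The function $f(H)=\sqrt{H(1-H)}$ satisfies $f''=-1/(4f^3)$. Hence each step multiplies $\E f$ by at most $1-\alpha^2/32$. For some $a>0$, after $\lfloor m/2\rfloor$ steps we therefore have $\min(H,1-H)\le2^{-am}$, except with probability $O(2^{-am})$.

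The quantity $1-H$ is within constant factors of $\sum_{j\ne0}\E|\E[e^{2\pi\mathrm{i}jV/p}|T]|^2$, and a minus step squares every term of this sum. So $1-H^-\le c(1-H)^2$ for some $c=c(p)$. Also, $1-H^+\le2(1-H)$.

Let $\zeta=Z$ if $H$ is small at the halfway point, and let $\zeta=c(1-H)$ otherwise. Initially $\zeta=O(2^{-am/2})$. Each later step replaces $\zeta$ by at most $\zeta^2$ with probability $\frac12$, and by at most $p^3\zeta$ otherwise. Choose $\delta\in(0,\frac12)$ so that $p^{3\delta m}\zeta\le2^{-am/4}$ for large $m$. For fixed $K$, the next $\lfloor\delta m\rfloor$ steps include at least $K$ squarings, except with probability $O(m^K2^{-\delta m})$. The final value of $\zeta$ is then at most $p^{3m}2^{-2^Kam/4}$, which is at most $2^{-40m}$ if $K$ is large enough. Fano's inequality gives $H=O(\sqrt Z)$. Thus $\min(H,1-H)=O(2^{-20m})$ outside an exponentially small fraction of the indices.

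For general $n$, let $M_n$ be block diagonal, following the binary expansion of $n$. The blocks shorter than $\sqrt n$ contain fewer than $2\sqrt n$ indices in total, and the estimate above applies to the others. The complexity bounds are those of \cite{arikan}.
\end{IEEEproof}

By the chain rule, the number of high indices is $nH(V|T)/\log p+O(n^{1-1/\mu})$. From now on, $\mu$ is the largest of these constants over the primes dividing $q$.

\subsection{Sketch of the Proof for the Cyclic Case}
Let $\G=\Z_{p^r}$, and decode a block one digit position at a time. At position $t$, the polar decoder needs certain parities modulo $p$. Each parity lifts to a linear form $\chi$ over $\Z_{p^r}$, of which only digit $t$ is new to the decoder. Giving each form its own check is wasteful. For example, let $X$ be uniform on $\{0,2\}\subset\Z_8$. Sending each symbol modulo $4$ costs two bits, whereas the map $(x_1,x_2)\mapsto x_1+2x_2$ costs the optimal $\frac32$ bits per symbol.

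We therefore use checks of the form $\sum_up^{u-t_u}\chi_u$. The forms come from different blocks, and digit $u$ of the check is meant to deliver digit $t_u$ of $\chi_u$. The difficulty is that each term also disturbs the digits meant for the others. At every digit of the check, the intended term must be the last one to become known.

Let the block with label $(b_1,b_2)$ decode position $t$ at time $b_1+b_2t$. Each term then defines a line, whose value at $u$ is the time at which digit $u$ of that term becomes known. We choose the blocks so that the line of the $u$-th term is the tangent at $u$ to a parabola. At that point it lies strictly above the other tangents, as required.

For a general group, an optimal decoding order may interleave the digits of different factors irregularly, and the times need not lie on lines. We remove this obstacle first.

\subsection{Proof for the General Case}
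\subsubsection{The Inner Code}
\begin{definition}
An \emph{inner code} consists of a homomorphism $\psi:\G^\ell\to A=J_0\oplus\G^\ell$ of the form $\psi(x)=(\varphi(x),x)$ and a chain of down-sets $\emptyset=D_0\subset\dots\subset D_m=\Pi$. The sets $\Sigma_i=D_i\setminus D_{i-1}$ are its \emph{stages}. A \emph{schedule} assigns an offset $o(i,j)\in\{0,r,2r\}$ to each stage $i$ and each factor $j$ of $A$. If the digit at position $t$ of factor $j$ has its class in $\Sigma_i$, its \emph{rank} is $e=t+o(i,j)$. The digits of $\psi(X^\ell)$ are read in lexicographic order of $(i,e,j)$. The \emph{profile} of the schedule is
\begin{align*}
h(\alpha)=\frac1\ell\sum_{\text{digits $V$ of class }\alpha}H(V|\,Y^\ell,\text{ digits read before }V),\qquad\alpha\in\Pi.
\end{align*}
\end{definition}

Ranks lie in $[0,3r)$, and each factor is read from its least significant digit upward. By Lemma \ref{lem:hom}, the first $i$ stages carry the same information as $[X^\ell]_{D_i}$. Hence
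\begin{align}\label{eqn:stage}
h(\Sigma_i)=F(D_i)-F(D_{i-1}),
\end{align}
and the restriction of $h$ to $\Sigma_i$ depends only on the offsets of stage $i$.

\begin{lemma}\label{lem:inner}
(a) If $k\in\Rc(X|Y)$, there are an inner code and a convex combination $\bar h$ of profiles of its schedules such that $\bar h(E)\le g_k(E)$ for every stage $\Sigma_i$ and every up-set $E$ of the poset $\Sigma_i$.

(b) If $k\in\Rs(X|Y)$, the same holds with $\bar h(E)\ge g_k(E)$ for every down-set $E$ of $\Sigma_i$.
\end{lemma}
\begin{IEEEproof}
Write $g=g_k$, and call a down-set \emph{tight} if it minimizes $F-g$. In case (a), $\Pi$ is tight. In case (b), $\emptyset$ is tight. Take a maximal chain of tight sets, and add $\emptyset$ or $\Pi$ if it is missing. No tight set lies strictly between consecutive members of this chain. We can therefore choose $\gamma\in(0,1)$ so that the following two statements hold. If $D_{i-1}$ is tight and $D_{i-1}\subset D'\subseteq D_i$ is not tight, then
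\begin{align}\label{eqn:slack1}
F(D')-F(D_{i-1})>(1+\gamma)\,g(D'\setminus D_{i-1}).
\end{align}
If $D_0$ is not tight and $D'\subsetneq D_1$, then
\begin{align}\label{eqn:slack2}
F(D_1)-F(D')<(1-\gamma)\,g(D_1\setminus D').
\end{align}
Let $J_0$ have type $\lfloor(1+\gamma)\ell k\rfloor$. Let $J_1$ be a sum of some of its factors, of type $\lfloor(1-\gamma)\ell k\rfloor$. By Lemma \ref{lem:random}, we can choose $\varphi$ for each $\ell$ so that all the limits in that lemma hold, both for $\varphi$ and for its projection to $J_1$. We treat the stages separately, taking $\ell$ large.

\emph{Both ends of stage $i$ are tight.} Let $\omega=(p,s,t)$ be a maximal element of $\Sigma_i$. Give offset $r$ to the factors $\Z_{p^s}$ of $J_0$, offset $0$ to its other factors, and offset $2r$ to the factors of $\G^\ell$. Call the resulting profile $h^\omega$. In this stage, the digits of $\varphi(X^\ell)$ with classes in $\Sigma_i\setminus\{\omega\}$ are read first. Apply Lemma \ref{lem:random} with $B=D_{i-1}$ and $D=D_i\setminus\{\omega\}$. By \eqref{eqn:slack1}, the conditional entropy of these digits is within $o(\ell)$ of that of uniform digits. For $\alpha\ne\omega$, this gives $h^\omega(\alpha)\ge(1+\gamma)g(\alpha)-o(1)$. Since $h^\omega\ge0$, for large $\ell$ we have
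\begin{align*}
h^\omega(\alpha)\ge g(\alpha)\quad(\alpha\in\Sigma_i\setminus\{\omega\}),\qquad h^\omega(\Sigma_i)=g(\Sigma_i).
\end{align*}
The equality follows from \eqref{eqn:stage} and tightness.

Now let $E$ be any random down-set of $\Sigma_i$, and let $w(\alpha)=P(\alpha\in E)$. The function $w$ is non-increasing, so it attains its minimum at some maximal element $\omega$. For this $\omega$,
\begin{align*}
\E\{h^\omega(E)-g(E)\}=\sum_{\alpha\in\Sigma_i}\big(w(\alpha)-w(\omega)\big)\big(h^\omega(\alpha)-g(\alpha)\big)\ge0.
\end{align*}
By the minimax theorem, one convex combination $\bar h$ of the $h^\omega$ satisfies $\bar h(E)\ge g(E)$ for all down-sets $E$ of $\Sigma_i$. Taking complements gives the inequality for up-sets.

\emph{The upper end is not tight.} This can happen only in the last stage of case (b). Give offset $0$ to $J_0$ and offset $2r$ to $\G^\ell$. The same application of Lemma \ref{lem:random}, now with $D=\Pi$, gives $h(\alpha)\ge g(\alpha)$ throughout the stage.

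\emph{The lower end is not tight.} This can happen only in the first stage of case (a). Give offset $0$ to $J_1$ and offset $2r$ to all other factors. By Lemma \ref{lem:random} and \eqref{eqn:slack2}, the digits of $J_1$ in this stage have conditional entropy $\ell F(D_1)-o(\ell)$. By \eqref{eqn:stage}, the other digits contribute $o(\ell)$. Hence $h(E)\le(1-\gamma)g(E)+o(1)$. For a nonempty up-set $E$ of $\Sigma_1$, \eqref{eqn:slack2} implies $g(E)>0$. So $h(E)\le g(E)$ for large $\ell$.

Fix one sufficiently large $\ell$, and mix the offsets of different stages independently.
\end{IEEEproof}

The inequalities in Lemma \ref{lem:inner} have no error term, so $\ell$ does not depend on $\epsilon$. It may be large, and it enters the implied constants. For $\G=\Z_{p^r}$, the identity map with one stage and zero offsets already suffices.

\subsubsection{Layers and Queries}
Add to $\mathcal{F}_s$ the \emph{uniform source}, in which $X$ is uniform and $Y$ is constant. Its region $\Rs$ contains that of every other source. We call the members of $\mathcal{F}_c$ \emph{decoding tasks} and the members of $\mathcal{F}_s$ \emph{sampling tasks}. Apply Lemma \ref{lem:inner} to each task, with $k$ or $k'$ respectively. Shift the stage numbers so that different tasks use disjoint sets of positive integers.

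A \emph{block} consists of $n$ symbols of $\G$, where $n$ is a multiple of all the inner lengths. Fix a task. Split the block into $n/\ell$ words of length $\ell$. Group these words into \emph{parts}, one for each schedule of positive weight in $\bar h$, with sizes proportional to the weights up to rounding.

For a part with words $x_1,\dots,x_{n'}$, a factor $j$ of $A$ and a position $t$, the corresponding \emph{layer} is the vector $v\in\Z_p^{n'}$ of the $t$-th digits of $\psi_j(x_1),\dots,\psi_j(x_{n'})$. It inherits the class, stage and rank of these digits. Apply Lemma \ref{lem:polar} to each layer, with $T$ consisting of $Y^\ell$ and the digits read earlier. The entries of $M_{n'}v$ are the \emph{polar coordinates} of the layer. The high ones are called \emph{queries}. A block has
\begin{align}\label{eqn:count}
n\bar h(\alpha)/\log p+O(n^{1-1/\mu})
\end{align}
queries of class $\alpha=(p,s,t)$.

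The polar coordinate $\xi$ given by row $a$ lifts to the homomorphism
\begin{align*}
\chi:\G^n\to\Z_{p^s},\qquad \chi=\sum_{a'=1}^{n'}(M_{n'})_{aa'}\,\psi_j(x_{a'}).
\end{align*}
It satisfies
\begin{align}\label{eqn:lift}
\chi\equiv p^t\xi+(\text{a function of the lower layers of the same factor and part})\pmod{p^{t+1}}.
\end{align}

\subsubsection{Templates}
For each $(p,s)\in\mathcal{Q}$, take a list of \emph{templates} of order $p^s$, shared by all tasks. Such a template has $s$ \emph{slots}, of classes $(p,s,u)$ for $0\le u<s$. A decoding task uses the first $\lfloor nk_{p,s}\rfloor$ templates of each list, and a sampling task uses the first $\lfloor nk'_{p,s}\rfloor$.

For each task separately, choose a maximum matching between its queries and its slots. A query of class $\alpha$ may be matched to a slot of class $\alpha'$ if $\alpha\preceq\alpha'$ and the two classes lie in the same stage. Within one stage and one prime, the neighbors of a set of queries are all the slots with classes in some up-set. The neighbors of a set of slots are all the queries with classes in some down-set. Lemma \ref{lem:inner}, \eqref{eqn:count} and the defect form of Hall's theorem now show that a decoding task leaves $O(n^{1-1/\mu})$ queries unmatched. They also show that a sampling task leaves $O(n^{1-1/\mu})$ slots unmatched.

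In the matching of each sampling task, permute templates of equal order so that those with an unmatched slot come last. Call a template \emph{full} if every sampling task matches all of its slots. Delete the edges that join queries of sampling tasks to other templates. There are $nk'_{p,s}-O(n^{1-1/\mu})$ full templates of order $p^s$.

\subsubsection{The Parity Checks}
A word of $\G^N$ consists of blocks $x_b\in\G^n$, indexed by the integer points of
\begin{align*}
\mathcal{B}=[1,L^2]\times[L+1,2L]\times[1,L].
\end{align*}
Thus $N=nL^4$. Consider a query with stage $i$, rank $e$, position $t$ and lift $\chi$, which is matched to slot $u$ of a template. For $c\in\Z^3$, define $b=\beta(c)$ by
\begin{align}\label{eqn:beta}
b_2=c_2+2u,\qquad b_3=c_3+20ri,\qquad b_1=c_1-u^2-b_2(e-u)-2uib_3-10ri^2c_2.
\end{align}
The map $\beta$ is injective, and only $O(1)$ different maps occur. On $\mathcal{B}$, each of them changes the first coordinate by $O(L)$ and the other two by $O(1)$. Let $\mathcal{B}_0$ be the set of points of $\mathcal{B}$ that all these maps send into $\mathcal{B}$. Then $|\mathcal{B}_0|=L^4-O(L^3)$.

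For each template, of order $p^{s'}$ say, and each $c\in\mathcal{B}_0$, define the check
\begin{align}\label{eqn:check}
\sum p^{u-t}\chi(x_{\beta(c)})\in\Z_{p^{s'}}.
\end{align}
The sum runs over the queries of \emph{all} tasks that are matched to this template, each with its own $u,t,\chi$ and $\beta$. By Lemma \ref{lem:hom}, the check is a homomorphism.

Next, consider a polar coordinate of a decoding task in a block $b$. If it is not low and does not occur in any sum \eqref{eqn:check}, give it the \emph{private check} $\chi(x_b)$. Each matched query occurs in $|\mathcal{B}_0|$ blocks, so the number of private checks is $O(nL^3+n^{1-1/\mu}L^4)$.

Let $\phi'$ consist of the checks of the full templates. Let $\phi$ consist of the checks of the templates used by the decoding tasks, together with all private checks. If $k'\le k$, every check of $\phi'$ belongs to $\phi$. The normalized types differ from $k$ and $k'$ by $O(1/L+n^{-1/\mu})$. Take $L=\lceil C/\epsilon\rceil$ for a large constant $C$, and take $n=\Theta(L^\mu)$. This gives the length and property 1.

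\subsubsection{Decoding and Sampling}
Fix a task. To its layer of stage $i$ and rank $e$ in block $b$, assign the \emph{time}
\begin{align*}
\tau(b,i,e)=b_1+b_2(e+ib_3).
\end{align*}
Order all its layers, over all blocks, by stage, then by time, then by factor. Break any remaining ties arbitrarily. Since $b_2>0$, this order agrees with the schedule within each part of each block.

\begin{lemma}\label{lem:triangular}
Suppose that a query of the task is matched to slot $u_0$ of a template. Let $c\in\mathcal{B}_0$, and let $\xi$ be the value of the query in its block $\beta(c)$. Then digit $u_0$ of the check \eqref{eqn:check} equals $\xi+f\pmod p$, where $f$ is a function of the layers that precede the layer of $\xi$. The same holds for digit $t$ of the private check of a coordinate at position $t$.
\end{lemma}
\begin{IEEEproof}
The claim for private checks follows from \eqref{eqn:lift}. For the first claim, \eqref{eqn:lift} shows that it suffices to determine every other term of \eqref{eqn:check} modulo $p^{u_0+1}$ from earlier layers. Let $i_0$ be the stage of the query. The class $(p,s',u_0)$ of its slot then lies in $\Sigma_{i_0}$. Put
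\begin{align*}
\tau_0=c_1+c_2u_0+u_0^2+i_0c_2c_3+10ri_0^2c_2.
\end{align*}
Consider any term of the check, with data $(i,e,t,u)$ and block $b$. Substituting \eqref{eqn:beta} gives, for every rank $e'$,
\begin{align}\label{eqn:tangent}
\tau(b,i_0,e')-\tau_0=-(u-u_0)^2+b_2\big[(e'-e)-(u_0-u)\big]-10rc_2(i-i_0)^2+2u(i_0-i)b_3.
\end{align}
In particular, the layer of $\xi$ has time $\tau_0$. The other terms are of two kinds.

Suppose that $i\ne i_0$. This includes all terms of other tasks. Since $b_2\le2L$, $b_3\le L$ and $c_2>L$, the right side of \eqref{eqn:tangent} is less than
\begin{align*}
8rL-10rL(i-i_0)^2+2rL|i-i_0|\le0.
\end{align*}
So all layers of stage $i_0$ in block $b$ precede the layer of $\xi$, and $[x_b]_{D_{i_0}}$ is known. Digits $0,\dots,u_0$ of the term have classes in $D_{i_0}$. By Lemma \ref{lem:hom}, they are known as well.

Suppose that $i=i_0$. The term then belongs to the same task, and $u\ne u_0$. Modulo $p^{u_0+1}$, it depends only on the layers at positions $t'\le t+u_0-u$ of one factor $\Z_{p^s}$ in one part of block $b$. From $(p,s,t)\preceq(p,s',u)$ we get $(p,s,t')\preceq(p,s',u_0)$. So each of these layers has stage at most $i_0$. If its stage is smaller, it precedes the layer of $\xi$. If its stage is $i_0$, its rank is $e'=e+t'-t$, and \eqref{eqn:tangent} is at most $-(u-u_0)^2<0$.
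\end{IEEEproof}

The decoder and the sampler both visit the layers in this order and run successive cancellation within each layer. The decoder obtains every coordinate that is not low from a check, using Lemma \ref{lem:triangular}. It sets each low coordinate to its most likely value.

For a sampling task, each digit of $J'$ corresponds to exactly one polar coordinate, which we call its \emph{pivot}. Different digits have different pivots, because each $\beta$ is injective. The sampler sets a pivot to the corresponding digit of $S$ minus $f$. It draws every other coordinate from its conditional law given $Y^N$ and the earlier coordinates. These rules are extended arbitrarily to histories of probability zero. In both procedures, the output is read from the layers of the summand $\G^\ell$ of $A$.

A block has $O(1)$ layers, and a check has $O(1)$ terms. To obtain the values $f$, we set the unknown digits of a block to zero and evaluate its lifts by the fast transform. For the second case in the proof above, this is done on the digits of $A$ after each layer. For the first case, it is done on the digits of $x_b$ after each stage. The total cost is $O(L^4n\log n)=O(N\log N)$, and the same bound holds for evaluating $\phi$ and $\phi'$.

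\subsection{Error Analysis}
Fix a task, and list all its polar coordinates $\xi_1,\xi_2,\dots$ in the order in which they are visited. There are $O(N)=O(n^3)$ of them, since $\mu\ge2$. Different parts and blocks are independent under the source law. Hence $H(\xi_a|\xi^{a-1},Y^N)$ is exactly the entropy that appears in Lemma \ref{lem:polar} for the layer of $\xi_a$.

The first decoding error must occur at a low coordinate. With the earlier coordinates given, the probability of an error there is at most the conditional entropy. The total error probability is therefore $O(Nn^{-8})$, which is at most $\epsilon$ for large $C$. This proves property 2.

For a sampling task, let $P$ be the law of $Y^N$ and the polar coordinates under the source, and let $Q$ be their law under the sampler. Each pivot uses a fresh digit of $S$, so under $Q$ it is uniform given the past. All other conditional laws agree. Thus
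\begin{align*}
D(P\|Q)=\sum_{\text{pivots }a}\big(\log p_a-H(\xi_a|\xi^{a-1},Y^N)\big)=O(Nn^{-8}),
\end{align*}
where $p_a$ is the alphabet size of $\xi_a$. By Lemma \ref{lem:triangular}, one and the same function of the coordinates gives $(X^N,\phi'(X^N))$ under $P$ and $(\hat X^N,S)$ under $Q$. Pinsker's inequality gives property 3.

Finally, consider the uniform source. Fixing the digits of $\psi(X^\ell)$ read so far confines $X^\ell$ to a coset of a subgroup. On this coset, the next digit is a constant plus a fixed homomorphism to $\Z_p$. So that digit is either always determined or always uniform. Every high coordinate is therefore exactly uniform given the past, and every other coordinate is determined by the past. It follows that words of $\G^N$ correspond bijectively to assignments of the high coordinates. By Lemma \ref{lem:triangular}, any value of $\phi'$ and any values of the non-pivot high coordinates extend to exactly one such assignment. The sampler computes this extension, and the polar transforms invert it. This proves property 4 and completes the proof of Theorem \ref{thm:main}.

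\section{The Lossy Source Coding Problem}\label{sec:source}
Consider a discrete memoryless source $X$ with reconstruction alphabet $\G$ and a distortion measure $d$ with values in $[0,d_{\max}]$. For a feasible distortion level $\Delta$, define
\begin{align*}
R_\G(\Delta)=\min_{P_{U|X}:\ \E d(X,U)\le\Delta}\{\log q-H_s(U|X)\}.
\end{align*}

\begin{theorem}\label{thm:source}
(a) Every dithered group code with expected distortion at most $\Delta$ has rate at least $R_\G(\Delta)$.

(b) There are shifted group codes with rate at most $R_\G(\Delta)+\epsilon$ and expected distortion at most $\Delta+\epsilon$.

(c) Suppose that the decoder has side information $Y$ and that $U\leftrightarrow X\leftrightarrow Y$. Let $k'\in\Rs(U|X)$ and $k\in\Rc(U|Y)$ satisfy $k'\le k$. Then a shifted pair of nested group codes achieves rate at most $g_k(\Pi)-g_{k'}(\Pi)+\epsilon$ and expected distortion at most $\E d(X,U)+\epsilon$.

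In (b) and (c), $N=O(\epsilon^{-\mu-4})$, and encoding and decoding take $O(N\log N)$ operations.
\end{theorem}
\begin{IEEEproof}
For (a), let $\phi:\G^N\to J=\G^N/\mathbb{C}$ be the quotient map, and let $U^N$ be the reconstruction. Then $\phi(U^N)$ is uniform and independent of $X^N$. Let $T$ be a uniform index. Lemma \ref{lem:converse}(b) with $\epsilon=0$ gives $\kappa(J)/N\in\Rs(U_T|X_T)$. The rate is therefore at least $\log q-H_s(U_T|X_T)$.

For (b), apply Theorem \ref{thm:main} with the sampling task $(U,X)$ for an optimal $P_{U|X}$ and $k'$. The encoder runs the sampler and sends the index of its output in the fiber over $S$. If the output is outside this fiber, it sends a fixed index. The expected distortion is at most $\Delta+2\epsilon d_{\max}$.

For (c), use also the decoding task $(U,Y)$, and take the codes $\ker\phi\le\ker\phi'$. The encoder samples $\hat U^N$ and sends $\phi''(\hat U^N)$. The decoder combines this with $S$ and $Y^N$. By the Markov condition, $(\hat U^N,X^N,Y^N,S)$ is within $\epsilon$ of $(U^N,X^N,Y^N,\phi'(U^N))$ in total variation. So the expected distortion is at most $\E d(X,U)+2\epsilon d_{\max}$.

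In both cases, fix the best values of $S$ and of the sampler's randomness, and rescale $\epsilon$.
\end{IEEEproof}

For $\G=\Z_{p^r}$, the vectors that attain \eqref{eqn:cyclic} satisfy $k'\le k$, because $H(U|X)\le H(U|Y)$. Part (c) then gives the rate $H_c(U|Y)-H_s(U|X)$. When $r=1$ and $Y$ is constant, this is the rate $I(X;U)$ of \cite{nested}.

Theorem \ref{thm:main} also makes the K\"orner--Marton scheme \cite{km,kp} efficient over every finite Abelian group. Two encoders send $\phi(X_1^N)$ and $\phi(X_2^N)$. The receiver adds these and decodes $X_1^N+X_2^N$. Each rate approaches $H_c(X_1+X_2)$, which by Lemma \ref{lem:converse}(a) is the best possible for this scheme.

\section{The Channel Coding Problem}\label{sec:channel}
For a discrete memoryless channel $(\G,\mathcal{Y},W)$, let $X$ be uniform on $\G$, let $Y$ be the output, and define
\begin{align*}
C_\G(W)=\log q-H_c(X|Y).
\end{align*}

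\begin{theorem}\label{thm:channel}
(a) Dithered group codes cannot achieve any rate above $C_\G(W)$.

(b) There are shifted group codes of length $N=O(\epsilon^{-\mu-4})$ with rate at least $C_\G(W)-\epsilon$ and average error probability at most $\epsilon$. The transmitted word is decoded in $O(N\log N)$ operations, and encoding takes polynomial time.

(c) If the laws $W(\cdot|x)$ are pairwise distinct, both encoding and decoding can be done in $O(N\log N)$ operations, with $N=O(\epsilon^{-\mu-5})$.

If $W$ is $\G$-symmetric, all three statements hold for group codes with no shift or dither.
\end{theorem}
\begin{IEEEproof}
A uniform word of a uniform coset of $\mathbb{C}$ is uniform on $\G^N$. Decoding the dithered code is thus the problem of recovering $X^N$ from $Y^N$ and its image in $J=\G^N/\mathbb{C}$. If the error probability tends to zero, Lemma \ref{lem:converse}(a) places every limit point of $\kappa(J)/N$ in $\Rc(X|Y)$. This proves (a).

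For (b), apply Theorem \ref{thm:main} with an optimal $k$, and let $\mathbb{C}=\ker\phi$. Then $|\mathbb{C}|\ge q^N/|J|$, and some coset has error probability at most $\epsilon$. Encoding uses a decomposition of $\mathbb{C}$ into cyclic factors.

For (c), we first show that some optimal $k$ also lies in the region $\Rs$ of the uniform source. Let $\epsilon\to0$ in (b), and take a limit point of the normalized types of $\G^N/\mathbb{C}$. By Lemma \ref{lem:converse}, this point lies in both regions. It is optimal because $|\G^N/\mathbb{C}|\le|J|$.

Apply Theorem \ref{thm:main} with this $k$, with $k'=k$, with the uniform source as the sampling task, and with accuracy $\delta$. The map $\phi''$ has $O(\delta N)$ coordinates. Embed each of them in $\G$ by an injective homomorphism, repeat it $O(\log N)$ times, and call the resulting word $\rho(x^N)$. For each $S\in J'$, the set
\begin{align*}
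\{(x^N,\rho(x^N)):\ \phi'(x^N)=S\}
\end{align*}
is a shifted group code of rate at least $C_\G(W)-O(\delta\log N)$. Property 4 gives a fast encoder and a fast inverse. Since the laws $W(\cdot|x)$ are distinct, the receiver recovers $\phi''(x^N)$ from the repetitions with error probability at most $1/N$. It then applies the decoder of property 2. Averaging over $S$ shows that some $S$ has error probability at most $\delta+1/N$. Take $\delta$ to be a small multiple of $\epsilon/\log(1/\epsilon)$.

If $W$ is $\G$-symmetric, the receiver can simulate a shift by $a^N$ by letting $a^N$ act on its observation. All cosets of a group code therefore have the same performance, and the shift can be removed.
\end{IEEEproof}

For symmetric channels, $C_\G(W)$ is thus the group capacity determined in \cite{como}, and Theorem \ref{thm:channel} achieves it with complexity polynomial in $1/\epsilon$. For asymmetric channels and sources, a specially chosen shift may do better than a uniform dither, and we make no optimality claim against such codes.

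\begin{thebibliography}{99}
\bibitem{arikan} E. Ar\i kan, ``Channel polarization: A method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
\bibitem{korada} S. B. Korada and R. Urbanke, ``Polar codes are optimal for lossy source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{multilevel} A. G. Sahebi and S. S. Pradhan, ``Multilevel polarization of polar codes over arbitrary discrete memoryless channels,'' arXiv:1107.1535.
\bibitem{park} W. Park and A. Barg, ``Polar codes for $q$-ary channels, $q=2^r$,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
\bibitem{nested} A. G. Sahebi and S. S. Pradhan, ``Nested polar codes achieve the Shannon rate-distortion function and the Shannon capacity,'' arXiv:1401.6482.
\bibitem{honda} J. Honda and H. Yamamoto, ``Polar coding without alphabet extension for asymmetric models,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, 2013.
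\bibitem{gv} V. Guruswami and A. Velingker, ``An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets,'' in \emph{Proc. CCC}, 2015. Statement numbers refer to arXiv:1411.6993.
\bibitem{km} J. K\"orner and K. Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, 1979.
\bibitem{kp} D. Krithivasan and S. S. Pradhan, ``Distributed source coding using Abelian group codes: A new achievable rate-distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.
\bibitem{loeliger} H.-A. Loeliger, ``Signal sets matched to groups,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, 1991.
\bibitem{ahlswede} R. Ahlswede, ``Group codes do not achieve Shannon's channel capacity for general discrete channels,'' \emph{Ann. Math. Statist.}, vol. 42, 1971.
\bibitem{como} G. Como and F. Fagnani, ``The capacity of finite Abelian group codes over symmetric memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.
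\bibitem{groupcodes} A. G. Sahebi and S. S. Pradhan, ``Abelian group codes for source coding and channel coding,'' arXiv:1305.1598.
\bibitem{forney} G. D. Forney, \emph{Concatenated Codes}. MIT Press, 1966.
\bibitem{lattices} L. Liu, Y. Yan, C. Ling, and X. Wu, ``Construction of capacity-achieving lattice codes: Polar lattices,'' \emph{IEEE Trans. Commun.}, vol. 67, 2019.
\bibitem{imai} H. Imai and S. Hirakawa, ``A new multilevel coding method using error-correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, 1977.
\bibitem{hassani} S. H. Hassani and R. Urbanke, ``Universal polar codes,'' in \emph{Proc. IEEE ISIT}, 2014.
\bibitem{sasoglu} E. \c{S}a\c{s}o\u{g}lu and L. Wang, ``Universal polarization,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, 2016.
\end{thebibliography}
\end{document}
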